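# SHARP LIMITS ON THE LOCAL BIAS IN ADDITIVE SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive regression with a fixed number $d$ of $p$-smooth components. Our criterion is the pointwise bias, conditional on an i.i.d. design and maximized over a Hölder class. If $d\ge3$ and the design density is bounded away from zero and infinity, the smallest such bias that any estimate can have is
$$n^{-p}\exp\big\{(1+o_P(1))\sqrt{2p\log(d-1)\log n}\big\}.$$
We also treat least squares over additive splines of degree $m\ge1$ with $J$ equal knot intervals. Here $d\ge2$, the density is continuous and positive, $J\to\infty$ and $J\log n/n\to0$. The $L_\infty$ norm of the empirical projection is bounded in probability if and only if $\limsup\log J/\log n<1$. When $J=n^{1-o(1)}$, it equals $(\theta+o_P(1))^{\log n/\log(n/J)}$ for an explicit $\theta=\theta(d,m)>1$.

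*Key words and phrases.* Additive model, conditional bias, Lebesgue constant, optimal recovery, regression spline.

## 1. Introduction

Huang (2003) showed that least squares projections onto univariate and tensor product spline spaces are stable in $L_\infty$ norm when the dimension of the space is $o(n/\log n)$. Thus, on a single event of probability tending to one, the conditional bias for every regression function is at most a constant times its best uniform approximation error. For additive models, whose global rates go back to Stone (1985), he obtained such a bound for fixed tensor product designs and left random designs open.

Since global rates in additive models are univariate, one might expect the local theory to carry over unchanged. We show that the stability fails in part of Huang's range and find how fast it fails. With three or more components, no other estimate can restore the bias bound.

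Let $\mathcal X=[0,1]^d$, with $d\ge2$ fixed. Let $X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$, be independent with a common density $p_X$ that is bounded away from zero and infinity. We observe $Y_i=\mu(X_i)+\varepsilon_i$. Given the design, the errors have mean zero and a law that does not depend on $\mu$. They may vanish identically.

Fix $p>0$ and write $p=p_0+\beta$, with $p_0$ an integer and $0<\beta\le1$. Let $\mathcal F$ consist of the functions $f(x)=\sum_l f_l(x_l)$ with
$$|f_l^{(p_0)}(s)-f_l^{(p_0)}(t)|\le|s-t|^\beta,\qquad 1\le l\le d.$$
The *minimax conditional bias* at $x$ is
$$R_n(x)=\inf_{\check\mu}\sup_{\mu\in\mathcal F}\big|E(\check\mu(x)\mid X_1,\dots,X_n)-\mu(x)\big|,$$
where the infimum is over all estimates, linear or not.

Section 2 identifies $R_n(x)$ with the error of optimal recovery from noiseless data. Section 3 determines its size. Section 4 treats spline least squares, using properties of the projection kernel that are proved in the Appendix. The least favorable functions in our lower bounds depend on the design, and Section 5 shows that this is unavoidable in the bound for arbitrary estimates. Our results describe how far the bias can be reduced, which governs the error for exact or very accurate data. They do not change the usual rates when the error variance is fixed and positive.

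Local asymptotics for general series estimates were developed by Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015). The latter prove empirical stability for splines and wavelets, while their bound for general spaces is of order $J^{1/2}$ here. Yoshida and Naito (2011) establish asymptotic normality for penalized additive splines with $d=2$. Maran and Szepesvári (2026) compare the $L_\infty$ norms of empirical and theoretical projections. In our setting their error term is of order $J/\sqrt n$ up to logarithms. They also construct special spaces in which a change of measure destroys stability. For $d=2$ and piecewise constant fits, least squares weights are electrical flows [Chen, Xi and Yu (2024)], whose $\ell_1$ norms are at least a graph distance [Kelner and Maymounkov (2009)]. In our case the growth is exponential in the corresponding distance, and we find the base.

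In approximation theory, $R_n$ is a radius of random information; see Sonnleitner and Ullrich (2023). For isotropic Sobolev classes, i.i.d. points lose at most a power of $\log n$ against optimal points [Krieg and Sonnleitner (2024); see also Krieg, Novak and Sonnleitner (2022)]. For additive classes with $d\ge3$, the loss turns out to exceed every such power. We know of no earlier lower bound of this kind for additive models.

Throughout, $x$ is a nonrandom point of $\mathcal X$, possibly depending on $n$, and $X_0=x$. Positive constants $c$ and $C$ may depend on fixed parameters but not on $n$. We write "whp" for "with probability tending to one." Set $E_nf=n^{-1}\sum_{i\ge1}f(X_i)$, $\|f\|_n^2=E_nf^2$ and $\|f\|^2=Ef^2(X_1)$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2. Conditional bias as a recovery problem

The first lemma is Smolyak's lemma [see Bakhvalov (1971)] in our notation.

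**LEMMA 2.1.** $R_n(x)=\sup\{f(x):f\in\mathcal F,\ f(X_1)=\dots=f(X_n)=0\}$.

PROOF. If $f$ vanishes on the design, then $f$ and $-f$ give the same conditional law of the data. Hence $R_n(x)\ge f(x)$.

Conversely, suppose the supremum $r$ is finite. On functions that vanish on the design, evaluation at $x$ is bounded by $r$ times the Minkowski seminorm of $\mathcal F$. Extend this functional to the span of $\mathcal F$ by the Hahn–Banach theorem. The extension has the form $f(x)-\sum_ia_if(X_i)$, so $\sum_ia_iY_i$ has bias at most $r$. □

Consider the $C^{m-1}$ splines of degree $m\ge1$ on $J$ equal subintervals of $[0,1]$. Let $G$ be the space of sums $\sum_lg_l(x_l)$ of such splines, and set $\lambda=n/J$. Let $\mathbf b(t)$ be the vector of B-splines, and let $\mathbf B(x)$ stack $\mathbf b(x_1),\dots,\mathbf b(x_d)$.

We use the following standard facts [Schumaker (1981)]. The B-splines are nonnegative, sum to one, and are each supported on at most $m+1$ adjacent intervals. Also,
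$$\|a^t\mathbf b\|_\infty\asymp|a|_\infty,\qquad J\int(a^t\mathbf b)^2\asymp|a|_2^2,$$
and
$$\sup_{f\in\mathcal F}\inf_{g\in G}\|f-g\|_\infty\le CJ^{-p}\qquad\text{if }m\ge p-1.\tag{2.1}$$
The components of an additive function can be shifted by constants so that their integrals are equal. Then
$$\sum_l\int f_l^2\le\int f^2.\tag{2.2}$$
In particular, each $g\in G$ equals $a^t\mathbf B$ for some $a$ with $|a|_2^2\le CJ\|g\|^2$.

**LEMMA 2.2.** *Suppose $\lambda/\log n\to\infty$. Let $\mathbf U$ be a vector of $O(J)$ functions bounded by one, each supported on a set of volume $O(1/J)$, with $O(1)$ of them nonzero at any point. Then*
$$\|J(E_n-E)\mathbf U\mathbf U^t\|_2=O_P\big(\sqrt{\log n/\lambda}\big).$$
*In particular, $\sup_{g\in G}|\|g\|_n/\|g\|-1|=o_P(1)$.*

PROOF. Consider a sum of independent centered symmetric $N\times N$ matrices of norm at most $r$, whose expected squares add up to a matrix of norm $v$. By Theorem 1.4 of Tropp (2012), its norm exceeds $t$ with probability at most $2N\exp\{-t^2/(2v+2rt/3)\}$. Here $|\mathbf U|_2\le C$ and $\|JE\mathbf U\mathbf U^t\|_2\le C$, so $r,v\le C/\lambda$. For the last assertion take $\mathbf U=\mathbf B$. □

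## 3. Size of the bias for arbitrary estimates

### 3.1. The minimax conditional bias

**THEOREM 3.1.** *Suppose $p_X$ is bounded away from zero and infinity. If $d\ge3$, then $R_n(x)$ and $\sup_yR_n(y)$ both equal*
$$n^{-p}\exp\big\{(1+o_P(1))\sqrt{2p\log(d-1)\log n}\big\}.$$
*If $d=2$, then $\sup_yR_n(y)\le n^{-p}(\log n)^C$ whp.*

For comparison, equally spaced design points on the $d$ coordinate axes give bias $O(n^{-p})$, because the values on the axes determine an additive function. The loss is also specifically local: by (3.2) below, functions in $\mathcal F$ that vanish on a random design have $L_2$ norm at most $n^{-p}$ times a power of $\log n$.

The mechanism is as follows. Place a bump at $x_1$ on the first axis. Its value at each design point that it covers can be canceled by $d-1$ bumps on the other axes, each lower by a factor of $d-1$. Lower bumps can be narrower without violating the Hölder condition. The new bumps cover further design points, which are treated in the same way. The process stops when the widths fall well below $1/n$, and it succeeds if fewer than about $n$ bumps have been used by then.

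The chains that record this process are approximate versions of the alternating paths used in approximation by sums of univariate functions [Diliberto and Straus (1951)]. We count them by first moment arguments of the kind used for nonbacktracking walks [Bordenave, Lelarge and Massoulié (2018)]. The upper bound uses an edge count of a type familiar from Feige and Ofek (2005).

### 3.2. Proof of the lower bound

Let $d\ge3$ and $q=(d-1)^{1/p}$. Fix $0<u<\sqrt{2\log q}$ and set
$$w_a=n^{-1}e^{u\sqrt{\log n}}q^{-a},\qquad h=\lceil(\log n)^{1/4}\rceil,\qquad\tilde w_a=2q^{2h}w_a,\qquad a\ge0.$$
As $z\to\infty$, we have $\sum_{a\ge0}\log(1+zq^{-a})\sim(\log z)^2/(2\log q)$. Hence there is a $\gamma>0$ such that, for each fixed $C$ and all large $n$,
$$\prod_{a\ge0}(1+Cn\tilde w_a)\le n^{1-\gamma}.\tag{3.1}$$

A *chain* of length $j\ge0$ is a sequence $(i_0,l_0,\dots,i_j,l_j)$ of indices $i_a\in\{0,\dots,n\}$ and axes $l_a\in\{1,\dots,d\}$ such that $i_0=0$, $l_0=1$ and
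$$i_{a+1}\ne i_a,\qquad l_{a+1}\ne l_a,\qquad|X_{i_{a+1},l_a}-X_{i_a,l_a}|\le w_a,\qquad0\le a<j.$$
A *loose chain* is defined in the same way with $\tilde w_a$ in place of $w_a$. Every chain is a loose chain. Put $j^*=\lceil3u\sqrt{\log n}/\log q\rceil$.

**LEMMA 3.1.** *There is a nonrandom $V_n=\exp\{o(\sqrt{\log n})\}$ such that the following hold whp.*

(i) *No loose chain repeats an index.*

(ii) *Every chain has length less than $j^*$.*

(iii) *For all $j$, $l$ and $t\in[0,1]$, at most $V_n$ chains of length $j$ have $l_j=l$ and $|X_{i_j,l}-t|\le w_j$.*

PROOF. (i) Stop a loose chain at its first repeated index, say at position $j\ge2$. There are at most $jd^jn^{j-1}$ choices of indices and axes. Reveal $X_{i_1},\dots,X_{i_{j-1}}$ in order. Each must lie in a slab determined by its predecessor. The last must also lie in a slab determined by the earlier point $X_{i_j}$, and this slab constrains a different coordinate. The probability is therefore at most $\prod_{a<j}C\tilde w_a$. Summing and using (3.1) gives
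$$n^{-1}\sum_j\prod_{a<j}Cn\tilde w_a\le n^{-\gamma}.$$

(ii) The expected number of chains of length $j^*$ with distinct indices is at most
$$\prod_{a<j^*}Cnw_a=\big(Ce^{u\sqrt{\log n}}q^{-(j^*-1)/2}\big)^{j^*}\to0.$$

(iii) It suffices to take $1\le j<j^*$ and $t\in n^{-2}\mathbb Z\cap[0,1]$, with tolerance $2w_j$ in place of $w_j$. Call $(j,l,t)$ a target. We first bound the number of indices used by the chains that reach a target.

Fix an integer $\nu>3/\gamma$. Suppose $\nu$ chains without repeated indices reach the target, and each contains a nonzero index that is absent from the preceding ones. The number of possible patterns of axes and coincidences among indices is at most $\{d(\nu j^*+1)\}^{\nu j^*}=n^{o(1)}$.

Fix a pattern and reveal the points in order of first appearance. Suppose a chain has its new indices at the set of positions $I$, and let $b=\max I$. The point at position $a\in I$ must lie in a slab of width $2w_{a-1}$. The point at position $b$ must also lie in a slab of width at most $4w_b$ on a different axis. This second slab is determined by the next point, which is already revealed, or by the target if $b=j$. The chain therefore contributes to the expected count a factor of at most
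$$n^{|I|}Cw_b\prod_{a\in I}Cw_{a-1}=n^{-1}\prod_{a\in(I-1)\cup\{b\}}Cnw_a\le n^{-\gamma}.$$
There are $n^{2+o(1)}$ targets, so whp no target has $\nu$ such chains. By greedy selection, the chains reaching any one target then use at most $\nu j^*$ indices in total.

Next we show that, under (i), two chains with $i_a=i'_a$ and $i_b=i'_b$, where $0<b-a\le h$, have $(i_e,l_e)=(i'_e,l'_e)$ for $a\le e<b$. Otherwise, take the largest $e<b$ at which they differ, so that $i_{e+1}=i'_{e+1}$. There are two cases.

- If $l_e\ne l'_e$, follow the first chain to $i_{e+1}$, and then follow the second backward to $i'_a$.
- If $l_e=l'_e$, then $i_e\ne i'_e$. Follow the first chain to $i_e$, step to $i'_e$ along axis $l_e$, and then follow the second backward to $i'_a$.

In both cases consecutive axes differ. The added steps have length at most $2w_a=\tilde w_{a+2h}$ and start at positions below $a+2h$. We obtain a loose chain that repeats $i_a$, contrary to (i).

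A chain reaching a given target is thus determined by its indices at positions $h,2h,\dots$ and $j$. We may take $V_n=(\nu j^*)^{j^*/h+1}$. □

We now construct the least favorable function on the event of Lemma 3.1. Fix a $C^\infty$ function $\phi$ supported on $[-1,1]$ with $0\le\phi\le1=\phi(0)$. For a chain $\pi$ of length $j$, set
$$\phi_\pi(y)=\phi\big((y_{l_j}-X_{i_j,l_j})/w_j\big).$$
Give the chain of length zero the coefficient one. Give an extension $(\pi,i,l)$ of $\pi$ the coefficient
$$c_{(\pi,i,l)}=-c_\pi\phi_\pi(X_i)/(d-1).$$
Then $F=\sum_\pi c_\pi\phi_\pi$ is a finite sum and is additive.

Evaluate $F$ at $X_i$, $0\le i\le n$. A nonzero term from a chain $\pi$ whose last index is not $i$ is canceled exactly by the terms from its $d-1$ extensions $(\pi,i,l)$. Every chain of positive length with last index $i$ is such an extension. Hence
$$F(X_1)=\dots=F(X_n)=0,\qquad F(x)=1.$$

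Chains of length $j$ have $|c_\pi|\le(d-1)^{-j}=(w_j/w_0)^p$. By Lemma 3.1(iii), their contribution to one component of $F$ has $r$th derivative bounded by $CV_n(w_j/w_0)^pw_j^{-r}$ for $r=p_0,p_0+1$. Its Hölder constant is therefore at most $CV_nw_0^{-p}$. Summing over $j<j^*$ shows that $w_0^pF/(Cj^*V_n)\in\mathcal F$. By Lemma 2.1,
$$R_n(x)\ge n^{-p}\exp\{(pu-o(1))\sqrt{\log n}\}\qquad\text{whp}.$$
Finally let $u\uparrow\sqrt{2\log q}$, and note that $p\sqrt{2\log q}=\sqrt{2p\log(d-1)}$. □

### 3.3. Proof of the upper bounds

Set $\epsilon=1/\log n$ and $a_0=5+1/p$. For $d\ge3$, define $w_j$ as before but with $u>\sqrt{2\log q}$, and let $j^*$ be the largest $j$ with $nw_j\ge(\log n)^{a_0}$. For $d=2$, set $w_j=(\log n)^{a_0}/n$ and $j^*=\lfloor\log n\rfloor$. At level $j\le j^*$, divide each axis into $\lceil1/w_j\rceil$ equal cells.

The design has the following three properties whp.

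(a) On each axis, every interval of length $w\ge(\log n)^2/n$ contains at least $cnw$ design coordinates. This follows from Chernoff's bound on a grid.

(b) Let $I$ be any union of $s\ge1$ cells of level $j$, let $I'$ be any union of $t\ge1$ cells of level $j+1$, and let $l\ne l'$. Then
$$\#\{i:X_{il}\in I,\ X_{il'}\in I'\}\le C\{n\,sw_j\,tw_{j+1}+(s+t)\log n\}.$$
Indeed, there are at most $n^{s+t}$ pairs $(I,I')$. For large $C$, Chernoff's bound gives each a failure probability of at most $n^{-3(s+t)}$.

(c) Every $f\in\mathcal F$ that vanishes on the design, with components normalized as in (2.2), satisfies
$$\sum_l\int f_l^2\le\int f^2\le C\{(\log n)^2/n\}^{2p}.\tag{3.2}$$
To see this, take $J=\lfloor n/(\log n)^2\rfloor$, $m=\lceil p\rceil$ and an approximant $g$ from (2.1). By Lemma 2.2, $\|g\|\le2\|g\|_n=2\|g-f\|_n\le CJ^{-p}$.

Fix such an $f$ and set $\alpha_j=9\epsilon^{-1}(1-\epsilon)^jw_j^p$. Then $\alpha_{j+1}=(1-\epsilon)\alpha_j/(d-1)$, and $w_j^p\le\epsilon\alpha_j/3$ for $j\le j^*$. Call a level $j$ cell on axis $l$ *high* if $|f_l|\ge\alpha_j$ somewhere on it. Let $N_j$ be the number of high cells of level $j$.

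On a high cell, $f_l$ is within $w_j^p$ of a Taylor polynomial $P$ of degree $p_0$. Markov's inequality for polynomials gives $|P'|\le Cw_j^{-1}\max|P|$ on the cell. Hence $|f_l|\ge(1-\epsilon)\alpha_j$ on a subinterval of length $c\epsilon w_j$. Comparing with (3.2), we get
$$N_jw_j\le C\epsilon\{(\log n)^2/(nw_j)\}^{2p}\le\epsilon^2,\qquad j\le j^*.\tag{3.3}$$

Some axis $l$ carries at least $N_j/d$ high cells. By (a), at least $c\epsilon nw_jN_j$ design points have $|f_l(X_{il})|\ge(1-\epsilon)\alpha_j$. Since $f(X_i)=0$, each of them has $|f_{l'}(X_{il'})|\ge\alpha_{j+1}$ for some $l'\ne l$. Thus (b) and (3.3) give, for $j<j^*$,
$$c\epsilon nw_jN_j\le C\{\epsilon^2nw_jN_j+(N_j+N_{j+1})\log n\}.$$
For large $n$ it follows that $N_{j+1}\ge N_j\,nw_j/(\log n)^3$.

If $N_0\ge1$, then $\log N_{j^*}\ge\sum_{j<j^*}\log\{nw_j/(\log n)^3\}$. This sum is $\{u^2/(2\log q)+o(1)\}\log n$ when $d\ge3$, and is of order $\log n\log\log n$ when $d=2$. In either case it contradicts $N_{j^*}\le dn$.

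Hence $N_0=0$ and $\|f\|_\infty\le9d\,w_0^p\log n$. Apply Lemma 2.1 and, for $d\ge3$, let $u\downarrow\sqrt{2\log q}$. This completes the proof of Theorem 3.1. □

## 4. Size of the bias in additive spline regression

### 4.1. Growth of the empirical projection

Let $\Pi_n$ be the orthogonal projection onto $G$ for $\|\cdot\|_n$. The least squares estimate has conditional mean $\Pi_n\mu$. Set
$$\Lambda_n(x)=\sup_{\|f\|_\infty\le1}|\Pi_nf(x)|,\qquad R_n^{LS}(x)=\sup_{\mu\in\mathcal F}|\Pi_n\mu(x)-\mu(x)|.$$

Let $K_\infty$ be the kernel of the $L_2(\mathbb R)$ projection onto splines of degree $m$ with integer knots. Define
$$\ell_m=\int_0^1\!\int_{\mathbb R}|K_\infty(s,t)|\,dt\,ds,\qquad\theta=(d-1)\ell_m,\qquad L=\frac{\log n}{\log(n/J)}.$$

We have $\ell_m>1$ for $m\ge1$. Indeed, $K_\infty$ is continuous and $\int K_\infty(s,t)\,dt=1$, so $\ell_m\le1$ would force $K_\infty\ge0$. The B-spline $B$ on $[0,m+1]$ satisfies $\int K_\infty(0,t)B(t)\,dt=B(0)=0$, which would then give $K_\infty(0,0)=0$. But $K_\infty(0,0)=\int K_\infty(0,t)^2\,dt>0$.

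**THEOREM 4.1.** *Suppose $p_X$ is continuous and positive on $\mathcal X$, $d\ge2$, $m\ge\max(1,p-1)$, $J\to\infty$ and $J\log n/n\to0$.*

(i) *If $L$ is bounded, then whp $\sup_y\Lambda_n(y)\le C$ and*
$$cJ^{-p}\le R_n^{LS}(x)\le\sup_yR_n^{LS}(y)\le CJ^{-p}.$$

(ii) *If $L\to\infty$, then $\Lambda_n(x)$, $J^pR_n^{LS}(x)$ and their suprema over $\mathcal X$ all equal $(\theta+o_P(1))^L$.*

Passing to subsequences, we see that under these conditions the additive analogue of Huang's Corollary A.1 holds exactly when $\limsup\log J/\log n<1$. At $J\asymp n/(\log n)^2$, the empirical and theoretical $L_2$ norms on $G$ are still asymptotically equal, yet $\log\Lambda_n(x)$ is of order $\log n/\log\log n$.

**COROLLARY 4.1.** *Under the conditions of Theorem 4.1, for every nonrandom sequence $J$,*
$$R_n^{LS}(x)\ge n^{-p}\exp\big\{(2+o_P(1))\sqrt{p\log\theta\,\log n}\big\}.$$
*Equality holds when $\log(n/J)\sim\sqrt{\log\theta\,\log n/p}$.*

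PROOF. By passing to subsequences, assume that $L$ is bounded or tends to infinity. In the first case $n^pR_n^{LS}(x)$ grows like a power of $n$. In the second,
$$\log\{n^pR_n^{LS}(x)\}=p\log\lambda+(\log\theta+o_P(1))\frac{\log n}{\log\lambda}.$$
Minimize over $\log\lambda$. □

Thus adding knots eventually increases the maximal bias. For $d\ge3$, even the best choice of $J$ gives an exponent more than $\sqrt2$ times that of Theorem 3.1. For $d=2$, least squares loses a factor $\exp(c\sqrt{\log n})$, whereas the best estimate loses at most a power of $\log n$.

### 4.2. Notation and the upper bounds

From now on, a *cell* $\delta=(l,j)$ is the $j$th knot interval on axis $l$. Fix a $C^\infty$ function $\psi$, supported in $(0,1)$ and orthogonal to the polynomials of degree at most $m$, with $\|\psi\|_\infty=1$. Set $\psi_\delta(y)=\psi(Jy_l-j+1)$. Let $\mathbf U$ stack $\mathbf B$ and all the $\psi_\delta$.

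For a subsample, let $E_n$ denote $1/n$ times the sum over that subsample. Call the subsample *regular* if
$$\|J(E_n-E)\mathbf U\mathbf U^t\|_2\le\epsilon_n:=(\log n/\lambda)^{1/4}.$$
Deleting a point changes this matrix by $O(1/\lambda)$. By Lemma 2.2, the event $\Omega_n$ that every subsample omitting at most $\log n$ points is regular holds whp.

Split the Gram matrices into their diagonal and off-diagonal blocks, indexed by the axes:
$$JE_n\mathbf B\mathbf B^t=\hat D+\hat O,\qquad JE\mathbf B\mathbf B^t=D+O.$$
Let $Z$ be the orthogonal projection onto $\{a:a^t\mathbf B\equiv0\}$, and set
$$M=\hat D+\hat O+Z,\qquad W=\hat O-O,\qquad T=-\hat D^{-1}\hat O.$$
With $\Gamma=J\int\mathbf b\mathbf b^t$, define the kernels
$$K(s,t)=J\mathbf b(s)^t\Gamma^{-1}\mathbf b(t),\quad\hat K_l(s,t)=J\mathbf b(s)^t\hat D_l^{-1}\mathbf b(t),\quad\hat K(y,z)=J\mathbf B(y)^tM^{-1}\mathbf B(z).$$
Then $\Pi_nf(y)=E_n[\hat K(y,\cdot)f]$. Finally, with $p_l$ the $l$th marginal density, put
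$$\kappa(s)=\int_0^1|K(s,t)|\,dt,\qquad K_l^\eta(s,t)=\frac{(|K(s,t)|-\eta J)_+}{p_l(t)},$$
and let $\chi(t)$ be the indicator that $|\psi(Jt\bmod1)|\ge1/2$.

PROOF OF THE UPPER BOUNDS IN THEOREM 4.1. Fix $\epsilon>0$. Identify coefficient vectors with tuples of splines $(g_1,\dots,g_d)$. Then $T$ is a simultaneous backfitting step:
$$(Tg)_l(s)=-\frac1n\sum_i\hat K_l(s,X_{il})\sum_{l'\ne l}g_{l'}(X_{il'}).$$
By Lemma A.2, whp the bounds $|g_l|\le\kappa$ for all $l$ imply $|(Tg)_l|\le(\theta+\epsilon)\kappa$ for all $l$. Since $1\le\kappa\le C$,
$$\|T^j\|_\infty\le C(\theta+\epsilon)^j,\qquad j\ge0.\tag{4.1}$$

Next we show that
$$\|W\|_2\le\lambda^{-1/2+o(1)}\qquad\text{whp}.\tag{4.2}$$
For $\lambda\ge n^{1/4}$ this follows from Lemma 2.2, so suppose $\lambda<n^{1/4}$. By symmetrization, the $(l,l')$ block of $W$ has expected norm at most
$$C\lambda^{-1}E\Big\|\sum_i\xi_i\mathbf b(X_{il})\mathbf b(X_{il'})^t\Big\|_2,$$
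where the $\xi_i$ are independent standard normal variables. Split this matrix into $(m+1)^2$ matrices, in each of which every observation contributes to a single entry. Given the design, each has independent centered Gaussian entries.

By Theorem 3.1 of Bandeira and van Handel (2016), an $N\times N$ matrix of this kind has expected norm at most $C(\sigma+\sigma_*\sqrt{\log N})$. Here $\sigma^2$ is the largest row or column sum of the variances, and $\sigma_*^2$ is the largest variance.

In our case $\sigma^2$ is at most the largest count in a cell, whose mean is $O(\lambda)$. Also, $\sigma_*^2$ is at most the largest count in a product of two cells. This count exceeds five with probability at most $J^2(Cn/J^2)^6=O(n^{-3/2})$, so its mean is bounded. Hence $E\|W\|_2\le C\lambda^{-1/2}$, which proves (4.2).

Now apply (A.1). Use (4.1) for $k\le(1+\epsilon)L$. For larger $k$, (4.2) and $n=\lambda^L$ give $\sqrt n(C\|W\|_2)^k\le2^{-k}$. Therefore
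$$\sup_y\Lambda_n(y)\le C(\theta+\epsilon)^{(1+\epsilon)L}\qquad\text{whp}.$$
Since $\Pi_n$ fixes $G$, (2.1) gives $R_n^{LS}(y)\le CJ^{-p}\{1+\Lambda_n(y)\}$. □

### 4.3. Proof of the lower bounds

For part (i), take $f(y)=\phi(J(y_1-x_1)/\eta)$ with a small fixed $\eta>0$. Since $|\hat K|\le CJ$, whp $|\Pi_nf(x)|\le CJE_nf\le1/2$. On the other hand, $f(x)=1$ and $cJ^{-p}f\in\mathcal F$.

For part (ii), fix $0<\epsilon<\min(1,\theta-1)$ and set
$$k=\lfloor(1-\epsilon)L\rfloor,\qquad\tau=n^{-1+\epsilon/2}.$$
We will repeatedly use
$$J=n^{1-o(1)},\qquad k=o(\log n),\qquad C^k=n^{o(1)},\qquad k/\lambda\to0,\qquad\lambda^k\le n^{1-\epsilon}.$$
We express the influence of distant observations through paths, and show that the contribution of a typical path is not canceled.

*Step 1: The total weight of the paths.* Consider sequences $\pi=(i_0,l_0,\dots,i_k,l_k)$ with $i_0=0$, $l_0=1$, distinct indices and $l_{a+1}\ne l_a$. Write $z_a=X_{i_a}$ and
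$$\omega(\pi)=\chi(z_{k,l_k})\prod_{a=0}^{k-1}n^{-1}K^\eta_{l_a}(z_{a,l_a},z_{a+1,l_a}),$$
where $\eta>0$ is small and fixed. Call $\pi$ a *path* if $\omega(\pi)>0$. By the exponential decay of $K$, paths satisfy $|z_{a+1,l_a}-z_{a,l_a}|\le r/J$ for a constant $r=r(\eta)$. The *end cell* of a path is the cell on axis $l_k$ that contains $z_{k,l_k}$.

Sum the weights backward, using Lemma A.2. Excluding indices already used changes each sum by $O(k/\lambda)=o(1)$. The sum over $(i_k,l_k)$ is at least $c\kappa(z_{k-1,l_{k-1}})$. For $\eta$ small enough, each further sum turns $\kappa(z_{a,l_a})$ into at least $(\theta-\epsilon)\kappa(z_{a-1,l_{a-1}})$. Hence
$$\sum_\pi\omega(\pi)\ge c(\theta-\epsilon)^k\qquad\text{whp}.\tag{4.3}$$

*Step 2: Bad paths have negligible weight.* Given a path with end cell $\delta$, call the other $n-k$ design points its *background*. Let $\Pi^-$ and $\hat K^-$ be the projection and kernel of the background, and set $e^-=\psi_\delta-\Pi^-\psi_\delta$. Call the path *good* if:

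1. $|z_{a,l}-z_{b,l}|>J^{-1/2}$ for all $a<b$ and all $l$, unless $b=a+1$ and $l=l_a$;
2. $|\hat K^-(z_a,z_b)|\le n\tau$ whenever $b\ge a+2$;
3. $|e^-(z_a)|\le\tau$ for $a<k$;
4. no other path has end cell $\delta$.

We claim that
$$E\Big[1_{\Omega_n}\sum_{\pi\text{ not good}}\omega(\pi)\Big]\le n^{-\epsilon/2+o(1)}.\tag{4.4}$$

Fix the axes. Consider the auxiliary law under which $z_0=x$ and, given its predecessors, $z_{a+1}$ is uniform on the slab $\{y\in\mathcal X:|y_{l_a}-z_{a,l_a}|\le r/J\}$. The background is an independent sample from $p_X$. There are at most $n^k$ choices of indices, and $n^k\omega(\pi)\prod_{a\ge1}p_X(z_a)$ is at most $C^k$ times the auxiliary density. Since $(Cd)^k=n^{o(1)}$, it suffices to bound by $n^{-\epsilon/2+o(1)}$ the auxiliary probability that the background is regular and one of the four conditions fails.

Consecutive axes differ. Therefore, given $z_0,\dots,z_a$, each coordinate $z_{b,l}$ with $b>a$ has density at most two, unless $b=a+1$ and $l=l_a$. So condition 1 fails with probability at most $Ck^2J^{-1/2}$.

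Condition on a regular background. For $b\ge a+2$, the same density bound and Lemma A.1(iv), applied to the background, give
$$E|\hat K^-(z_a,z_b)|\le C\|M^{-1}\|_\infty\le n^{o(1)}.$$
That lemma also gives $\sum_\delta|(\psi_\delta-\Pi^-\psi_\delta)(y)|\le n^{o(1)}$ for all $y$. Given $z_0,\dots,z_{k-1}$, the end cell is uniform among the $J$ cells on its axis. Hence $E|e^-(z_a)|\le n^{-1+o(1)}$ for $a<k$. By Markov's inequality, conditions 2 and 3 fail with probability at most $n^{-\epsilon/2+o(1)}$.

Under condition 1, a path that uses only $z_0,\dots,z_k$ must follow $\pi$. Any other path with the same end cell therefore contains a maximal run of $t\ge1$ consecutive background points. The run starts from some $z_a$ and finishes at some $z_b$ or in $\delta$. Its last point is constrained on two different axes. Given the $z_a$, the expected number of such runs is at most
$$\sum_{t=1}^k(k+2)^2d^{t+1}n^t(C/J)^{t+1}\le n^{-\epsilon+o(1)}.$$
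This proves (4.4).

*Step 3: The contribution of a good path.* Work on $\Omega_n$. For a good path with end cell $\delta$, set $e=\psi_\delta-\Pi_n\psi_\delta$. In the full sample, $e$ is orthogonal to $\hat K^-(z_b,\cdot)\in G$. The background contributes $\Pi^-e(z_b)=e(z_b)-e^-(z_b)$ to this inner product. Thus
$$e(z_b)+\sum_{a=1}^kQ_{ba}e(z_a)=e^-(z_b),\qquad0\le b\le k,\tag{4.5}$$
where $Q_{ba}=\hat K^-(z_b,z_a)/n$. Set $Q_{b0}=0$, so that $Q$ is a square matrix.

All entries of $Q$ are $O(1/\lambda)$, so $\|Q\|_\infty=o(1)$. By condition 1 and Lemma A.1(ii),
$$|Q_{a,a+1}|\ge n^{-1}\{K^\eta_{l_a}(z_{a,l_a},z_{a+1,l_a})+c\eta J\}.$$
Hence the product $\Delta=\prod_{a<k}|Q_{a,a+1}|$ satisfies
$$\Delta\ge\omega(\pi),\qquad\Delta\ge(c\eta/\lambda)^k\ge n^{-1+\epsilon-o(1)}.$$
In particular, $k\tau=o(\Delta)$. Also, $1/3\le|e^-(z_k)|\le2$, by Lemma A.1(iii) and the factor $\chi$ in the weight.

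Let $Q'$ be the tridiagonal part of $Q$. By conditions 2 and 3, solving (4.5) gives
$$e(x)=[(I+Q')^{-1}]_{0k}\,e^-(z_k)+O(k\tau).$$
By Cramer's rule, this corner entry has absolute value $\Delta/|\det(I+Q')|$. Moreover, $|\det(I+Q')|\le(1+C/\lambda)^{k+1}\le2$. Therefore $|e(x)|\ge\omega(\pi)/7$ for large $n$.

Good paths have distinct end cells. It follows from (4.3) and (4.4) that
$$\sum_\delta|(\psi_\delta-\Pi_n\psi_\delta)(x)|\ge c(\theta-\epsilon)^k\qquad\text{whp}.$$
Choose signs so that $f=\sum_\delta\pm\psi_\delta$ has $|f(x)-\Pi_nf(x)|$ equal to the left side. Then $\|f\|_\infty\le d$ and $cJ^{-p}f\in\mathcal F$. Letting $\epsilon\downarrow0$ completes the proof of Theorem 4.1. □

## 5. A regression function fixed in advance

The definition of $R_n$ asks one design to work for all $\mu$, as does the stability theorem of Huang (2003). If the exceptional set of designs may depend on $\mu$, a much smaller bias is possible. We show this with a sample splitting iteration modeled on the golfing scheme of Gross (2011).

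**PROPOSITION 5.1.** *If $p_X$ is known, there is a linear estimate whose conditional bias has supremum norm $O_P(n^{-p}(\log n)^{3p})$ for each fixed $\mu\in\mathcal F$.*

PROOF. Take $m=\lceil p\rceil$ and $J=\lfloor n/(\log n)^3\rfloor$. Let $\Pi$ be the $L_2(p_X)$ projection onto $G$, with kernel $K_0$. By Remark A.1, $\Pi$ is bounded in $L_\infty$ norm, $|K_0|\le CJ$ and $EK_0(y,X_1)^2\le CJ$.

Split the sample into $\lceil p\log_2n\rceil$ batches of nearly equal size. Start from $g_0=0$. Obtain $g_t$ by adding to $g_{t-1}$ the average of $K_0(\cdot,X_i)\{Y_i-g_{t-1}(X_i)\}$ over batch $t$.

Let $P_tf$ be the average of $K_0(\cdot,X_i)f(X_i)$ over batch $t$. The functions $e_t=\mu-E(g_t\mid X_1,\dots,X_n)$ satisfy
$$e_t=(\mu-\Pi\mu)+(\Pi-P_t)e_{t-1},$$
and $e_{t-1}$ is independent of batch $t$. The kernel has Lipschitz constant $O(J^2)$. Bernstein's inequality on a grid of mesh $n^{-3}$ therefore gives $\|(\Pi-P_t)e_{t-1}\|_\infty\le\|e_{t-1}\|_\infty/2$, except with probability at most $n^Ce^{-c(\log n)^2}$. By (2.1), the final bias is whp at most $CJ^{-p}+n^{-p}\|\mu\|_\infty$. □

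For $d\ge3$, the two requirements thus lead to biases whose ratio exceeds every power of $\log n$.

## APPENDIX: THE KERNEL OF THE ADDITIVE SPLINE PROJECTION

We use the conditions of Theorem 4.1 and the notation of Section 4.2.

**LEMMA A.1.** *For large $n$, the following hold uniformly over regular subsamples and over all arguments.*

(i) *The eigenvalues of $M$ and $\hat D$ lie in $[c,C]$. Each cell contains at most $C\lambda$ design coordinates.*

(ii) *We have $|K(s,t)|+|\hat K_l(s,t)|\le CJe^{-cJ|s-t|}$, and*
$$\hat K_l(s,t)=\frac{K(s,t)}{p_l(t)}+o(J),\qquad\hat K(y,z)=\sum_l\frac{K(y_l,z_l)}{p_l(z_l)}+o(J).$$

(iii) $\max_\delta\|\Pi_n\psi_\delta\|_\infty=o(1)$.

(iv) *We have*
$$\sup_y\Lambda_n(y)\le C\|M^{-1}\|_\infty\le C\sum_{k\ge0}\min\Big\{\sum_{j\le k}\|T^j\|_\infty,\ \sqrt n\,(C\|W\|_2)^k\Big\},\tag{A.1}$$
*and the right side is at most $n^{o(1)}$.*

PROOF. (i) By (2.2) and the properties of B-splines, $D+O+Z$ and $D$ have eigenvalues in $[c,C]$. Regularity changes these matrices by at most $\epsilon_n$ in spectral norm. For the counts, apply the upper eigenvalue bound to the sum of the B-splines that are active on a cell. That sum equals one on the cell.

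(ii) We use polynomial approximation of the inverse, as in Demko, Moss and Smith (1984). A symmetric matrix $P$ with bandwidth $m$ and spectrum in $[c,C]$ satisfies
$$P^{-1}=C^{-1}\sum_{r\ge0}(I-P/C)^r.$$
The $r$th term of the sum has bandwidth $rm$ and norm at most $(1-c/C)^r$. Thus the entries of $P^{-1}$ decay exponentially away from the diagonal. Moreover, up to an arbitrarily small uniform error, each entry is a fixed polynomial in the nearby entries of $P$.

Apply this to $\Gamma$ and $\hat D_l$. It gives the decay bounds and $\|\hat D^{-1}\|_\infty\le C$. Within any fixed distance of the indices active at $t$, regularity and continuity of $p_l$ give $\hat D_l=p_l(t)\Gamma+o(1)$ entrywise. The expansion of $\hat K_l$ follows.

The range of $Z$ consists of vectors that are constant on each block, so the entries of $Z$ are at most $C/J$ in absolute value. The same is true of $O$, because $p_X$ is bounded. Put $H=O+Z$. Then, for all vectors $v$ and matrices $P$,
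$$|Hv|_\infty\le CJ^{-1/2}|v|_2,\qquad\|HP\|_\infty+\|OP\|_\infty\le C\|P\|_2.\tag{A.2}$$
With $S=-\hat D^{-1}W$, we have $\|S\|_2\le C\epsilon_n$ and
$$(I-S)M^{-1}=\hat D^{-1}(I-HM^{-1}).\tag{A.3}$$
Hence $M^{-1}-\hat D^{-1}=SM^{-1}-\hat D^{-1}HM^{-1}$ has entries of size at most $C(\epsilon_n+J^{-1/2})$. This gives the expansion of $\hat K$.

(iii) We have $\Pi_n\psi_\delta=\mathbf B^tM^{-1}v$, where $v=JE_n[\mathbf B\psi_\delta]$ is within $\epsilon_n$ of $JE[\mathbf B\psi_\delta]$ in Euclidean norm. On the axis of $\delta$, the latter vector has at most $m+1$ nonzero entries. These are $o(1)$, because $\psi$ annihilates polynomials of degree $m$ and $p_l$ is continuous. Its other entries are at most $C/J$ in absolute value. Thus $|v|_2=o(1)$.

(iv) The first inequality follows from the cell counts. By (A.2) and (A.3), $\|M^{-1}\|_\infty\le C\sum_k\|S^k\|_\infty$. Comparing matrix norms gives $\|S^k\|_\infty\le C\sqrt n(C\|W\|_2)^k$. Also, $S=T+\hat D^{-1}O$, so
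$$S^k=T^k+\sum_{j<k}T^j\hat D^{-1}OS^{k-1-j}.$$
By (A.2), $\|S^k\|_\infty\le C\sum_{j\le k}\|T^j\|_\infty$. This proves (A.1).

The cell counts also give $\|T\|_\infty\le C$, and regularity gives $\|W\|_2\le2\epsilon_n$. Split the sum in (A.1) at $k_0=\lceil\log n/\log(1/\epsilon_n)\rceil=o(\log n)$. The sum is then at most $C^{k_0}+C=n^{o(1)}$. □

**REMARK A.1.** The theoretical matrix $M_0=D+H$ satisfies $M_0^{-1}=D^{-1}(I-HM_0^{-1})$. Hence $\|M_0^{-1}\|_\infty\le C$ by (A.2), with no need for continuity of $p_X$. Since $K_0(y,z)=J\mathbf B(y)^tM_0^{-1}\mathbf B(z)$, this gives the bounds used in Proposition 5.1.

**LEMMA A.2.** *We have $1\le\kappa\le C$. Let $\kappa^\eta(s)=\int_0^1(|K(s,t)|-\eta J)_+\,dt$. Then $\kappa^\eta\to\kappa$ as $\eta\downarrow0$, uniformly in $s$ and $J$. For fixed $\eta\ge0$, uniformly in $s$ and $l\ne l'$,*
$$\frac1n\sum_iK_l^\eta(s,X_{il})\kappa(X_{il'})=\ell_m\kappa^\eta(s)+o_P(1),$$
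$$\frac1n\sum_iK_l^\eta(s,X_{il})\chi(X_{il'})=\bar\chi\,\kappa^\eta(s)+o_P(1),$$
*where $\bar\chi=\int_0^1\chi>0$ does not depend on $J$. When $\eta=0$, the first formula also holds with $|\hat K_l|$ in place of $K_l^0$.*

PROOF. The assertions about $\kappa$ and $\kappa^\eta$ follow from $\int K(s,t)\,dt=1$ and exponential decay.

Away from the endpoints, $\Gamma$ agrees with the Gram matrix of the B-splines with integer knots. The argument for Lemma A.1(ii) therefore gives
$$\kappa(s)=\int_{\mathbb R}|K_\infty(Js,t)|\,dt+o(1)$$
uniformly on $[J^{-1/2},1-J^{-1/2}]$. The integral on the right has period $1/J$ in $s$ and mean $\ell_m$. The function $\chi$ has period $1/J$ and mean $\bar\chi$.

The conditional densities of $X_{1l'}$ given $X_{1l}=t$ form an equicontinuous family. Hence the conditional means of $\kappa(X_{1l'})$ and $\chi(X_{1l'})$ tend to $\ell_m$ and $\bar\chi$, uniformly in $t$. This identifies the expectations of the two averages up to $o(1)$.

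The summands are bounded by $CJ$, have second moments at most $CJ$, and have Lipschitz constants at most $CJ^2$ in $s$. By Bernstein's inequality, a deviation of fixed size at a given $s$ has probability at most $2e^{-c\lambda}$. Since $\lambda/\log n\to\infty$, a union bound on a grid of mesh $n^{-3}$ gives uniformity.

Finally, Lemma A.1(ii) gives
$$\big||\hat K_l(s,t)|-K_l^0(s,t)\big|\le J\min\{o(1),Ce^{-cJ|s-t|}\}.$$
By the cell counts, the empirical average of this bound is $o(1)$ whp. □
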